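# Explicit Explore-Exploit Without Assumptions on the Environment

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an explore-exploit algorithm which competes with any given finite class of deterministic policies in every episodic Markov decision process, over an arbitrary state space. It needs no realizability assumption, no structure in the dynamics and no simulator. Its sample complexity is quasi-polynomial in the spanning capacity $C$ of the class and nearly linear in its Natarajan dimension. Both quantities are lower bounds even for learners with a generative model. Hence, for every class, online exploration is at most quasi-polynomially harder than learning from a simulator, which answers an open question. The rate is tight: at constant accuracy, with horizon and dimension at most $C$, the worst case number of episodes is $C^{\Theta(\log C/\log\log C)}$. When the transition distributions have no atoms, the same algorithm has polynomial sample complexity.

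## 1 Introduction

When can an agent explore a large state space efficiently if it is promised nothing about the environment? If there are few states, the $E^3$ algorithm [8] always can: it either finds a policy which leaves the known part of the environment, or concludes that the known part is enough to act well. Henaff [2] carried this scheme to large and continuous state spaces, using disagreement between dynamics models to recognize what is unknown. That guarantee needs two promises. The true dynamics must belong to a given class, and certain error matrices must have low rank. An agent can rarely check either one.

Supervised learning needs no such promises. One fixes a class, competes with its best member under an arbitrary distribution, and a combinatorial dimension determines the cost. The analogue in reinforcement learning (RL) is to fix a policy class $\Pi$, for instance the optimal policies of a possibly wrong model class, and to compete with its best member in an arbitrary Markov decision process (MDP).

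Jia, Li, Rakhlin, Sekhari and Srebro [3] solved this *agnostic* problem for learners with a simulator, where the cost is governed by the *spanning capacity* $C$ of $\Pi$. For learners which must explore, they ruled out a bound polynomial in $C$, the horizon and the inverse accuracy, and they gave an algorithm under an additional condition on $\Pi$. For general classes, the upper bounds known to us scale with the number of policies, the number of states or the number of action sequences. This left open whether exploration can be exponentially more expensive than simulation. Li [10, Question 5.1] asks whether a bound quasi-polynomial in $C$ always holds.

We show that it does, and we find the correct rate. Our algorithm keeps an ensemble of policies, and explores by finding a policy whose actions disagree with every member of the ensemble. The main step is a structure lemma: in any MDP, a large part of any family of policies from $\Pi$ nearly always chooses from a few common actions, except at a few states. We also prove a matching lower bound, which holds at constant accuracy.

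## 2 Algorithm

We consider episodic MDPs with horizon $H$, a finite action set $\mathcal A$, and disjoint standard Borel state spaces $\mathcal S_1,\dots,\mathcal S_H$, one for each time step. The initial distribution, transitions and rewards are unknown and arbitrary. Rewards are nonnegative, and their sum over an episode is at most 1. The agent can only run episodes from the initial distribution.

The agent is given a finite class $\Pi$ of at least two policies, each a measurable map from states to actions. We write $P^\pi$ for the law of a trajectory under $\pi$, and $v_\pi$ for its expected total reward. The goal is to find a policy with value at least $\max_{\pi\in\Pi}v_\pi-\epsilon$. Logarithms are in base 2.

The algorithm maintains an ordered *ensemble* $\pi_1,\dots,\pi_N\in\Pi$ and a finite set $\mathcal Z\subseteq\mathcal S_2\cup\dots\cup\mathcal S_H$ of *known* states. Each known state is stored with a *guide*, which is a policy that reaches it often.

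Cutting a trajectory just before each known state divides it into *segments*. A segment $(s_t,a_t,\dots,s_h,a_h)$ begins at step 1 or at a known state, and none of its later states is known. A policy $\pi$ *agrees* with the segment if $\pi(s_u)=a_u$ for all $t\le u\le h$. The segment is *familiar* if some member of the ensemble agrees with it, and the first such member is its *owner*. The exploration and exploitation objectives are

$$
\begin{aligned}
v_{\rm explore}(\pi)&=P^\pi(\text{some segment is unfamiliar}),\\
v_{\rm exploit}(\pi)&=\mathbb E^\pi[\text{reward collected before the first unfamiliar segment}].
\end{aligned}
$$

If all segments are familiar, the second objective counts the reward of the whole episode.

> **Algorithm 1** $(\Pi,\epsilon,\delta,p)$
>
> Begin with an empty ensemble and $\mathcal Z=\emptyset$. For epochs $i=1,2,\dots$:
>
> 1. Compute estimates $\hat v_{\rm explore}(\pi)$ and $\hat v_{\rm exploit}(\pi)$ for all $\pi\in\Pi$, as in Section 3.1.
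> 2. If $\max_\pi\hat v_{\rm explore}(\pi)\le\epsilon/2$, halt and return a maximizer of $\hat v_{\rm exploit}$.
> 3. Otherwise, append a maximizer $\pi_i$ of $\hat v_{\rm explore}$ to the ensemble.
> 4. Run $\pi_i$ for $n_i'$ episodes. Add to $\mathcal Z$, with guide $\pi_i$, every new state at steps $2,\dots,H$ which occurs in at least a $p/2$ fraction of them.

Rewards play no role in exploration. They are used only to choose the returned policy.

## 3 Sample Complexity Analysis

### 3.1 Algorithm Instantiation

We first specify the estimates in line 1. Proofs for this section and the next are in Appendix A.

The *origin* of a segment is its initial known state, or the symbol $\mathsf{start}$ if it begins at step 1. Its *exit* is the known state which follows it, or $\mathsf{end}$. Let $P^\pi_z$ be the law of the segment generated by $\pi$ from origin $z$, together with its reward and exit. Define

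$$
Q^\pi(z,z')=P_z^\pi(\text{familiar, exit}=z'),\qquad 
\rho^\pi(z)=\mathbb E_z^\pi[\text{reward}\cdot\mathbf 1\{\text{familiar}\}].
$$

Set $f^\pi(\mathsf{end})=1$ and $g^\pi(\mathsf{end})=0$, and work backwards in time:

$$
f^\pi(z)=\sum_{z'}Q^\pi(z,z')f^\pi(z'),\qquad 
g^\pi(z)=\rho^\pi(z)+\sum_{z'}Q^\pi(z,z')g^\pi(z').\tag{1}
$$

By the Markov property, $v_{\rm explore}(\pi)=1-f^\pi(\mathsf{start})$ and $v_{\rm exploit}(\pi)=g^\pi(\mathsf{start})$.

The laws $P_z^\pi$ and $P_z^{\pi_j}$ coincide on the set of segments with which both policies agree. So for any bounded function $F$ of a segment, its reward and its exit,

$$
\mathbb E_z^\pi[F\,\mathbf 1\{\text{familiar}\}]
=\sum_{j=1}^N\mathbb E_z^{\pi_j}\big[F\,\mathbf 1\{\text{the owner is }\pi_j\}\,\mathbf 1\{\pi\text{ agrees}\}\big].\tag{2}
$$

In epoch $i$ we collect $n_i$ fresh segments from $P_z^{\pi_j}$ for every origin $z$ and every member $\pi_j$. To sample from a known state, we run its guide, repeat the episode until the state is reached, and then switch to $\pi_j$. Empirical means in (2) give $\hat Q^\pi$ and $\hat\rho^\pi$ for all $\pi\in\Pi$ at once. Substituting these into (1) gives the two estimates.

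### 3.2 Structural Complexity Measure

Since the MDP is arbitrary, our complexity measures depend only on the policy class. A *deterministic MDP* consists of an initial state and one successor for each state-action pair.

**Definition 1** (Spanning Capacity [3]). $C$ is the maximum, over deterministic MDPs and steps $h$, of the number of distinct pairs $(s_h,a_h)$ reached by the policies in $\Pi$.

We also need the usual measure of generalization. A set $Y\subseteq\mathcal S_h$ is *shattered* if there are two distinct actions at each $s\in Y$ such that every choice between them, across $Y$, is realized by some policy in $\Pi$. Let $d$ be the largest size of a shattered set at any step. This is the Natarajan dimension [14]. We have $1\le d\le\log|\Pi|$ and $2\le C\le\min\{|\Pi|,|\mathcal A|^H\}$.

Although $C$ is defined through deterministic MDPs, it also controls stochastic ones [3].

**Proposition 1.** *At each state, the policies in $\Pi$ use at most $C$ distinct actions. For every MDP and step $h$, there is a measure $\mu_h$ on $\mathcal S_h\times\mathcal A$ of total mass at most $C$ such that $P^\pi((s_h,a_h)\in E)\le\mu_h(E)$ for all $\pi\in\Pi$ and all measurable $E$.*

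Dependence on $C$ and $d$ is unavoidable, even given a *generative model*, which returns a reward and successor for any requested state-action pair. The bound in terms of $C$ is from [3], and the one in terms of $d$ is standard.

**Proposition 2.** *A learner which attains accuracy $1/8$ with probability $7/8$ in every MDP needs at least $\max\{C/4,d/2\}$ episodes. The same bound holds for the number of calls to a generative model.*

### 3.3 Sample Complexity

For $\epsilon,\delta\in(0,1]$, put

$$
K=\frac{64\,CH^3}{\epsilon},\qquad 
\lambda=1+\frac{\log C}{\log\log K},\qquad 
\gamma=\frac{\epsilon}{16H^2},\qquad 
\Lambda=d\log(2d)+\log\frac1\delta .
$$

The first lemma shows that each epoch is accurate at polynomial cost.

**Lemma 1** (Estimation). *The sample sizes $n_i,n_i'$ can be chosen so that, with probability at least $1-\delta$, the following hold in every epoch $i$.*

1. *Both estimates are within $\epsilon/8$ of their true values, for all $\pi\in\Pi$.*
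2. *Each known state has probability at least $p/4$ under its guide, and $|\mathcal Z|\le4CH/p$.*
3. *After line 4, every state at steps $2,\dots,H$ with probability at least $p$ under $\pi_i$ is known.*
4. *The epoch uses at most $\mathrm{poly}(i,C,H,1/\epsilon,1/p)\cdot\Lambda$ episodes.*

We call this the *good event*.

**Lemma 2** (Explore or Exploit). *On the good event, each epoch either appends a policy with $v_{\rm explore}(\pi_i)>3\epsilon/8$, or returns a policy with value at least $\max_{\pi\in\Pi}v_\pi-\epsilon$.*

It remains to bound the number of epochs. The difficulty is that $C$ counts state-action pairs, while the ensemble has to account for whole segments. Paths can separate and merge repeatedly, so a few states may carry exponentially many segments. If those states recur across episodes, they become known and cut the segments short. But each episode may also have its own set of such states, which is never seen again. The next lemma handles this case.

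**Lemma 3** (Common Menus). *Fix an MDP, a nonempty finite family $(\pi_i)_{i\in I}$ of policies in $\Pi$, and steps $1\le t\le e\le H$ such that $|\mathcal S_h|>C$ for all $t<h\le e$. There is a nonempty set $V\subseteq I$, and for each $t<h\le e$ there are a set $X_h\subseteq\mathcal S_h$, an integer $k_h\ge1$ and menus $B(s)\subseteq\mathcal A$ for $s\in\mathcal S_h$, such that:*

1. *$|X_h|\le C$, and $|B(s)|\le k_h$ for all $s\in\mathcal S_h\setminus X_h$.*
2. *$P^{\pi_i}(a_h\notin B(s_h))\le\gamma$ for all $i\in V$.*
3. *$\displaystyle\frac{|V|}{\prod_h k_h}\ge\frac{|I|}{2(2K)^{4\lambda}}$.*

The proof greedily builds a deterministic MDP which splits the family into as many substantial parts as possible at each step. The resulting tree has at most $C$ leaves, so it contains a branch which keeps many policies and splits rarely. Since the construction was greedy, no unused state splits those policies more.

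The exceptional sets $X_h$ appear only in the analysis. Each of their states is either known or rarely visited. The menus then allow too few segments for every policy in $V$ to have contributed unfamiliar ones.

**Lemma 4** (Iteration Complexity). *Let $p=\gamma/C$. On the good event, Algorithm 1 appends at most $(2K)^{5\lambda}$ policies.*

Together, these lemmas give the main result.

**Theorem 1.** *For every class $\Pi$, every MDP and all $\epsilon,\delta\in(0,1]$, run Algorithm 1 with $p=\gamma/C$. With probability at least $1-\delta$, it returns a policy with value at least $\max_{\pi\in\Pi}v_\pi-\epsilon$ after at most*

$$
K^{\,O\left(1+\frac{\log C}{\log\log K}\right)}\Big(d\log(2d)+\log\frac1\delta\Big)
$$

*episodes, where $K=64CH^3/\epsilon$ and the implied constant is absolute.*

The bound has no dependence on the number of states or actions. With Proposition 2, it determines the sample complexity of every class up to a quasi-polynomial. It also compares the two forms of access directly.

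**Corollary 1.** *Take $\epsilon=\delta=1/8$. Suppose that $\Pi$ can be learned in every MDP from $n$ calls to a generative model, and let $y=16Hn$. Then $\Pi$ can be learned in every MDP from $y^{O(\log y/\log\log y)}$ online episodes.*

The algorithm does better in two natural settings. The first covers continuous state spaces with, for instance, Gaussian transition noise. The second is the setting of [3]. There, $\Pi$ is called a $(k,D)$*-sunflower* if there are $k$ core policies and, for each $\pi\in\Pi$, a set $Y_\pi$ of at most $D$ states with the following property. Every string $(s_t,a_t,\dots,s_h,a_h)$ which agrees with $\pi$ and avoids $Y_\pi$ after step $t$ also agrees with a core policy.

**Theorem 2.** *The guarantee of Theorem 1 holds with the following numbers of episodes.*

1. *If every transition distribution is atomless, $\mathrm{poly}(C,H,1/\epsilon)\cdot\Lambda$ episodes suffice.*
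2. *If $\Pi$ is a $(k,D)$-sunflower and $p=\gamma/\max\{C,D\}$, then $\mathrm{poly}(C,k,D,H,1/\epsilon)\cdot\Lambda$ episodes suffice. The algorithm need not be given the core policies or the sets $Y_\pi$.*

## 4 A Matching Lower Bound

At constant accuracy and confidence, with $H,d\le C$, Theorem 1 gives $C^{O(\log C/\log\log C)}$ episodes. No algorithm improves on this rate.

**Theorem 3.** *For every sufficiently large $\bar C$, there is a class $\Pi$ with two actions, spanning capacity at most $\bar C$, and $\log|\Pi|\le H=O(\log^2\bar C)$, with the following property. Any online learner which attains accuracy $1/2$ with probability $3/4$ in every MDP needs*

$$
\bar C^{\,\Omega(\log\bar C/\log\log\bar C)}
$$

*episodes, even if it may return a policy outside $\Pi$.*

The construction builds on that of [3], in which each episode presents a new combination lock and each policy tries its own password on a small random fraction of the locks. There, this fraction limits the value of the best policy, so the lower bound needs $\epsilon$ to be small. We add a short first stage in which every policy steers to one of the locks where it is active. The best policy then has value 1, and the capacity grows only by the number of possible choices in that stage.

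## 5 Related Work

The explore-or-exploit argument and the idea of known states come from Kearns and Singh [8]. Extensions to large state spaces use a metric [5] or a realizable model class [2, 17]. Other general guarantees combine realizability with a condition on the environment, such as low Bellman rank [4], a small decision-estimation coefficient [1] or coverability [13, 18]. These results can apply when the spanning capacity is exponential. By Proposition 2, some promise about the environment is necessary in that regime.

Agnostic RL goes back to Kearns, Mansour and Ng [7], whose trajectory tree and importance sampling methods cost $|\mathcal A|^H$. Sekhari et al. [15] treat MDPs of low rank, at a cost exponential in the rank. Policy search with a good reset distribution was introduced in [6], and its limits are studied in [9, 11].

The closest work is Jia et al. [3], which introduced spanning capacity and the sunflower property. Their POPLER algorithm evaluates a policy by joining off-policy estimates of segments between identified states, and the estimator in Section 3.1 adapts that idea. Our work differs in three ways. First, POPLER is given a sunflower decomposition, whereas Algorithm 1 learns its ensemble and known states from the environment. Second, Lemmas 3 and 4 show that this succeeds for every class. Third, their lower bound, roughly $\epsilon^{-\ell}$ episodes at capacity $H^{O(\ell)}$, does not exclude polynomial dependence on capacity at constant accuracy, whereas Theorem 3 does.

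The tree in Lemma 3 is in the spirit of Littlestone's mistake trees [12]. Here the states at each depth must be distinct, which is the source of the exceptional sets $X_h$.

## 6 Conclusion

An explicit explore-exploit algorithm can compete with any finite class of deterministic policies in any environment, at a cost which is quasi-polynomial in what a simulator would require. The worst case dependence on spanning capacity is $C^{\Theta(\log C/\log\log C)}$, and it becomes polynomial when transitions have no atoms.

Two questions remain. Our guarantees are statistical, since lines 2 and 3 of Algorithm 1 optimize over $\Pi$, and it would be useful to implement them with a supervised learning oracle. It is also open to characterize the online complexity of each individual class up to a polynomial. Theorem 3 shows that spanning capacity and Natarajan dimension do not suffice for this.

## A Proofs

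### A.1 Properties of the Complexity Measures

**Proof of Proposition 1.** For the first claim, take a deterministic MDP in which all paths pass through the given state.

For the second, run all policies in $\Pi$ together. Draw one common initial state. At each step, independently draw one successor for each distinct occupied state-action pair, and give it to all policies which occupy that pair. Each policy $\pi$ then has a trajectory with law $P^\pi$. Every realization extends to a deterministic MDP, so the set $O_h$ of pairs occupied at step $h$ has at most $C$ elements. The measure $\mu_h(E)=\mathbb E|O_h\cap E|$ has the required properties. ∎

**Proof of Proposition 2.** In both constructions below, the best policy in $\Pi$ has value 1. So the learner's output must have expected value at least $(7/8)^2>3/4$. Let $n$ be the number of episodes or calls. Each of them inspects at most one pair at any given step.

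Take a deterministic MDP in which $\Pi$ reaches $C$ pairs at some step, and put reward 1 on a uniformly random one of them. Until the reward is found, the learner's choices are independent of its location. Counting one run of the output policy as an extra attempt, its expected value is at most $(n+1)/C$. Hence $n\ge3C/4-1\ge C/4$.

Next, take an MDP which passes through a uniformly random element of a shattered set of size $d$, whatever the actions. Independently at each of these states, put reward 1 on a random one of the two designated actions. At an uninspected state the output earns at most $1/2$ in expectation. Its expected value is therefore at most $1/2+n/(2d)$, so $n\ge d/2$. ∎

### A.2 Estimating the Objectives

We use two standard facts.

- *Uniform convergence* [16, Chapter 26]. Suppose a class of $[0,1]$-valued functions has at most $G(n)$ distinct restrictions to any $n$ points. With probability at least $1-\delta'$, all empirical means over $n$ i.i.d. samples are within $c\sqrt{\log(2G(n)/\delta')/n}$ of their expectations, where $c$ is an absolute constant.
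- *Natarajan's lemma* [16, Chapter 29]. A class of maps from $n$ points to $C$ labels with Natarajan dimension at most $d$ has at most $(nC^2)^d$ members.

**Proof of Lemma 1.** We allot failure probability $\delta/(2i^2)$ to epoch $i$, divided equally among the events below. Condition on the history, and suppose that the conclusions hold for earlier epochs.

*Claim 1.* If $N=0$, the estimates are exact. Otherwise let

$$
\kappa=\frac{\epsilon}{16H},\qquad \alpha=\frac{\kappa}{|\mathcal Z|+2}.
$$

Fix an origin $z$, an index $j$, and a function $F$ which is either the segment's reward or the indicator of one exit. A set of $n$ segments contains at most $n$ states at each step. By Proposition 1, we may relabel the actions used at each state with at most $C$ labels. So as $\pi$ ranges over $\Pi$, the $j$-th integrand in (2) has at most $(nC^2)^{dH}$ restrictions to these segments.

By uniform convergence, $n_i=\mathrm{poly}(i,C,H,1/\alpha)\cdot\Lambda$ samples make every such empirical mean accurate to $\alpha/N$, simultaneously for all $z,j,F$ and $\pi$. Then every entry of $\hat Q^\pi$ and $\hat\rho^\pi$ is accurate to $\alpha$. In particular, the rows of $\hat Q^\pi$ are nonnegative and sum to at most $1+\kappa$.

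Since $g^\pi$ takes values in $[0,1]$,

$$
|\hat g^\pi(z)-g^\pi(z)|\le\kappa+(1+\kappa)\max_{z'\text{ later than }z}|\hat g^\pi(z')-g^\pi(z')|.
$$

The same inequality holds for $f^\pi$. A trajectory has at most $H$ segments, so both errors at $\mathsf{start}$ are at most $(1+\kappa)^H-1\le2H\kappa=\epsilon/8$.

*Claims 2 and 3.* Indicators of single states have at most $n+1$ restrictions to $n$ points. So $n_i'=\mathrm{poly}(i,H,1/p)\cdot\Lambda$ episodes estimate the probability of every state to within $p/4$. Each added state then has probability at least $p/4$, and each state with probability at least $p$ passes the test in line 4. A known state $s\in\mathcal S_h$ satisfies $\mu_h(\{s\}\times\mathcal A)\ge p/4$, so there are at most $4C/p$ of them at each step.

*Claim 4.* Each attempt to reach a known state succeeds with probability at least $p/4$. By a Chernoff bound, $O((n_i+\log(1/\delta'))/p)$ attempts give $n_i$ successes with probability at least $1-\delta'$. There are at most $i(|\mathcal Z|+1)$ pairs $(z,j)$, which gives the stated cost. ∎

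### A.3 Main Results

**Proof of Lemma 2.** If $\pi_i$ is appended, then $v_{\rm explore}(\pi_i)>\epsilon/2-\epsilon/8=3\epsilon/8$. Otherwise $v_{\rm explore}(\pi)\le5\epsilon/8$ for every $\pi\in\Pi$. Since rewards are nonnegative and sum to at most 1,

$$
0\le v_\pi-v_{\rm exploit}(\pi)\le v_{\rm explore}(\pi).
$$

The returned policy $\hat\pi$ therefore satisfies, for every $\pi\in\Pi$,

$$
v_{\hat\pi}\ge v_{\rm exploit}(\hat\pi)\ge v_{\rm exploit}(\pi)-\epsilon/4\ge v_\pi-7\epsilon/8.\qquad∎
$$

**Proof of Lemma 3.** Let $\beta=1/K=\gamma/(4CH)$. We build a tree whose nodes are nonempty subsets of $I$. The root is $I$ and belongs to step $t+1$. The leaves belong to step $e+1$. For $h=t+1,\dots,e$, we process the nodes at step $h$ one at a time. We will check inductively that each step has at most $C$ nodes.

*Pruning a node.* Let $U$ be a node at step $h$. For $W\subseteq U$ and $s\in\mathcal S_h$, define

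$$
B_W(s)=\big\{a:\ |\{i\in W:\pi_i(s)=a\}|\ge\beta|U|\big\}.
$$

Start from $W=U$. As long as some $i\in W$ has $P^{\pi_i}(a_h\notin B_W(s_h))>\gamma$, delete that index from $W$.

We claim that few indices are deleted. For a deleted index $i$, let $W_i$ be the set just before its deletion, and let

$$
F_i=\{(s,\pi_i(s)):\ s\in\mathcal S_h,\ \pi_i(s)\notin B_{W_i}(s)\}.
$$

By Proposition 1, $\mu_h(F_i)>\gamma$. Now fix a pair $(s,a)$ which lies in one of these sets, and let $i$ be the first deleted index with $(s,a)\in F_i$. Every $j$ with $(s,a)\in F_j$ belongs to $W_i$ and has $\pi_j(s)=a$. Since $a\notin B_{W_i}(s)$, there are fewer than $\beta|U|$ such indices $j$. Integrating against $\mu_h$ gives

$$
\gamma\,|U\setminus W|\le\sum_{i\text{ deleted}}\mu_h(F_i)\le C\beta|U|.
$$

So at most $|U|/(4H)$ indices are deleted. From now on, $W$ denotes the final set.

*Splitting a node.* Among the states of $\mathcal S_h$ not yet assigned to another node, choose a state $s_U$ which maximizes $|B_W(s)|$. An unassigned state exists, because this step has at most $C$ nodes and $|\mathcal S_h|>C$. Let $k(U)=|B_W(s_U)|$. The children of $U$ are the sets

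$$
\{i\in W:\pi_i(s_U)=a\},\qquad a\in B_W(s_U).
$$

At most $C$ actions are used at $s_U$, so at most $C\beta|U|\le|U|/(4H)$ members of $W$ belong to no child. Writing $\omega=1-1/(2H)$, we conclude that

$$
\sum_{U'\text{ child of }U}|U'|\ge\omega|U|,\qquad |U'|\ge\beta|U|\ \text{ for each child},\qquad 1\le k(U)\le1/\beta.\tag{3}
$$

*The tree is narrow.* Consider the deterministic MDP which sends every pair at step $t$ to the state of the root, and sends $(s_U,a)$ to the state of the corresponding child. All other transitions are arbitrary. This is well defined, because distinct nodes have distinct states. Every policy indexed by a node visits that node's state. So the children of the nodes at step $h$ correspond to distinct pairs reached by $\Pi$ at step $h$, and there are at most $C$ of them. This completes the induction, and shows that the tree has at most $C$ leaves.

*Every leaf satisfies claims 1 and 2.* Let $V$ be a leaf, let $U_h$ be its ancestor at step $h$, and let $W_h$ be the pruned version of $U_h$. Take $k_h=k(U_h)$ and $B=B_{W_h}$ on $\mathcal S_h$. Let $X_h$ be the set of all states assigned to nodes at step $h$. Every state outside $X_h$ was available when $s_{U_h}$ was chosen, which gives claim 1. Claim 2 holds because $V\subseteq W_h$.

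*Some leaf satisfies claim 3.* Give the edge from $U$ to its child $U'$ the weight

$$
\frac{|U'|}{\omega\,k(U)\,|U|}.
$$

Since $\omega^H\ge1/2$, the ratio $|V|/\prod_hk_h$ is at least $|I|/2$ times the product of the weights on the path to $V$.

At each internal node, call one largest child *heavy* and the other $k(U)-1$ children *light*. Let $m=\lceil\log K\rceil$. By (3), the edge to the heavy child has weight at least $k(U)^{-2}\ge4^{-(k(U)-1)}$. Also by (3), every edge has weight at least $\beta^2\ge4^{-m}$.

We walk down from the root. At the current node, consider the path which follows heavy children to a leaf, and list the light children attached to this path in order of depth.

- If there are fewer than $m$ of them, follow the path to its leaf and stop. The product of these weights is at least $4^{-m}$.
- Otherwise, the first $m$ of them have disjoint subtrees. So one of these has at most a $1/m$ fraction of the leaves below the current node. Walk to it and repeat. The heavy edges on the way have product at least $4^{-m}$, and the last edge has weight at least $4^{-m}$.

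As there are at most $C$ leaves, the second case occurs at most $\log C/\log m\le\lambda-1$ times. The product of all weights on the walk is thus at least $16^{-m\lambda}\ge(2K)^{-4\lambda}$. This proves claim 3. ∎

**Proof of Lemma 4.** Consider any finite initial sequence of epochs in which a policy is appended. Let $\mathcal Z_i$ be the known set at the start of epoch $i$. When discussing $\pi_i$, segments and familiarity refer to $\mathcal Z_i$ and $\pi_1,\dots,\pi_{i-1}$.

Call an epoch *quiet* if it adds no known state. By Lemma 1, at most $4CH/p=CK$ epochs are not quiet. In a quiet epoch $i$, each state outside $\mathcal Z_i$ at steps $2,\dots,H$ has probability less than $p$ under $\pi_i$. By Lemma 2, there is also a step $t$ such that

$$
P^{\pi_i}(\text{an unfamiliar segment begins at step }t)>\frac{\epsilon}{4H}.\tag{4}
$$

Assign each quiet epoch to one such step. Fix $t$, let $I$ be the set of epochs assigned to it, and suppose that $I$ is nonempty.

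Let $e\le H$ be the largest step such that $|\mathcal S_h|>C$ for all $t<h\le e$, and apply Lemma 3. If $e<H$, also set $X_{e+1}=\mathcal S_{e+1}$, which has at most $C$ elements. Call a string $(s_t,a_t,\dots,s_h,a_h)$ *regular* if $h\le e$ and

$$
s_u\notin X_u,\quad a_u\in B(s_u)\qquad\text{for all }t<u\le h.
$$

*Each policy in $V$ often has a regular unfamiliar segment.* Fix $i\in V$. The probability under $\pi_i$ of visiting a state in $(\bigcup_hX_h)\setminus\mathcal Z_i$ is at most $HCp=\epsilon/(16H)$. The probability of leaving the menus at some step $t<h\le e$ is at most $H\gamma=\epsilon/(16H)$. A segment which begins at step $t$ avoids $\mathcal Z_i$ afterwards. So outside these two events it avoids every $X_h$, ends by step $e$, and is regular. By (4),

$$
P^{\pi_i}(\text{a regular unfamiliar segment begins at step }t)>\frac{\epsilon}{8H}.\tag{5}
$$

*Regular strings have small total mass.* For $t\le h\le e$, define a measure $\nu_h$ on strings from step $t$ to step $h$ by

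$$
\nu_h=\mu_t(ds_t,da_t)\prod_{u=t+1}^hP(ds_u\mid s_{u-1},a_{u-1})\,\mathbf 1\{s_u\notin X_u,\ a_u\in B(s_u)\}.
$$

Here $P$ is the transition kernel, and the actions after step $t$ carry counting measure. The total mass of $\nu_h$ is at most $C\prod_{u=t+1}^ek_u$. On regular strings, $\nu_h$ dominates the law of $(s_t,a_t,\dots,s_h,a_h)$ under every policy in $\Pi$.

Let $G_{i,h}$ be the set of regular strings ending at step $h$ which agree with $\pi_i$ and with none of $\pi_1,\dots,\pi_{i-1}$. For fixed $h$, these sets are disjoint as $i$ varies. Summing (5) over $V$ gives

$$
\frac{\epsilon|V|}{8H}\le\sum_{h=t}^e\sum_{i\in V}\nu_h(G_{i,h})\le HC\prod_{u=t+1}^ek_u.\tag{6}
$$

*Counting epochs.* By (6) and claim 3 of Lemma 3,

$$
|I|\le\frac{16\,CH^2}{\epsilon}(2K)^{4\lambda}.
$$

Summing over $t$ and adding the epochs which are not quiet, the total is at most

$$
\frac K4(2K)^{4\lambda}+CK\le(2K)^{5\lambda}.\qquad∎
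$$

**Proof of Theorem 1.** On the good event, the algorithm halts within $(2K)^{5\lambda}+1$ epochs by Lemma 4. Its output has the required value by Lemma 2. Each of $C$, $H$, $1/\epsilon$ and $1/p$ is at most $K$, so by Lemma 1 the total number of episodes is $K^{O(\lambda)}\Lambda$. ∎

**Proof of Corollary 1.** Proposition 2 gives $C\le4n$ and $d\le2n$, so $K\le y^{O(1)}$. Since $C\le K$, the logarithm of the bound in Theorem 1 is $O(\log^2y/\log\log y)$. ∎

**Proof of Theorem 2.** By Lemmas 1 and 2, it suffices to bound the number of epochs on the good event.

*Atomless transitions.* Every state after step 1 has probability zero, so $\mathcal Z$ stays empty and each trajectory is a single segment. Use the coupling from the proof of Proposition 1. Distinct pairs almost surely receive distinct successors, so trajectories which separate never meet again. The number of distinct trajectories is therefore $|O_H|\le C$. In this coupling, the trajectory of $\pi_i$ is unfamiliar exactly when it differs from those of $\pi_1,\dots,\pi_{i-1}$. Thus $\sum_iv_{\rm explore}(\pi_i)\le C$, with each term evaluated in its own epoch. By Lemma 2, at most $8C/(3\epsilon)$ policies are appended.

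*Sunflowers.* At most $4CH/p$ epochs are not quiet. Define $t$ and $I$ as in the proof of Lemma 4. For $i\in I$, the probability under $\pi_i$ of visiting $Y_{\pi_i}\setminus\mathcal Z_i$ after step $t$ is at most $Dp\le\epsilon/(8H)$. So by (4), with probability at least $\epsilon/(8H)$, an unfamiliar segment begins at step $t$ and agrees with a core policy.

Replace $\nu_h$ by the sum, over core policies, of the measure which starts from $\mu_t$ and then follows that policy. This measure has mass at most $kC$. On strings which agree with a core policy, it dominates the law under every $\pi\in\Pi$. The argument for (6) now gives $\epsilon|I|/(8H)\le HkC$. Hence there are at most $8kCH^3/\epsilon$ quiet epochs. ∎

### A.4 The Lower Bound

**Proof of Theorem 3.** For an integer $\ell\ge3$, set

$$
b=\ell\lceil\log\ell\rceil,\qquad q=2^b,\qquad L=b\ell,\qquad J=4^L=q^{2\ell},\qquad H=b+L.
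$$

The actions are 0 and 1. Policies are indexed by *passwords* $\theta\in\{0,1\}^L$, of which there are $q^\ell$.

*Cells.* For each *context* $c\in\{1,\dots,J\}$, we give every password a label $w(\theta,c)\in\{0,1\}^b$. The *cell* $(c,y)$ contains the passwords with $w(\theta,c)=y$. We choose the labels so that

$$
\text{any }2\ell\text{ distinct cells have fewer than }5\ell\text{ passwords in common.}\tag{7}
$$

To see that this is possible, draw the labels independently and uniformly. Distinct cells with the same context are disjoint, so only cells with distinct contexts matter. By a union bound, (7) fails with probability at most

$$
(Jq)^{2\ell}\,(q^\ell)^{5\ell}\,q^{-10\ell^2}=q^{2\ell-\ell^2}<1.
$$

*States and policies.* At step $h\le b$, the states are pairs $(c,u)$ with $u\in\{0,1\}^{h-1}$. There, $\pi_\theta$ plays bit $h$ of $w(\theta,c)$. The remaining steps form a lock. At lock step $i\in\{1,\dots,L\}$, the states are triples $(c,y,x)$ consisting of a cell and a bit $x$. There, $\pi_\theta$ plays $\theta_i$ if the cell contains $\theta$, and plays 0 otherwise.

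*The capacity is small.* Fix any deterministic MDP. At most $2^b$ pairs are reached at each of the first $b$ steps, and at most $2^b$ states are reached at the first lock step. Fix one such entry state and a lock step $i$. We count the states reached at step $i$ by the policies which pass through this entry state.

Say that a trajectory *marks* a cell when it plays 1 at a lock state of that cell. A policy can only mark cells which contain its password. For a given trajectory, list the distinct cells marked before step $i$, in order of first marking.

The state at any lock step is determined by the last earlier state at which 1 was played, if there is one, because all subsequent actions were 0. Suppose that the list of cells marked so far is given and has length at most $2\ell$. Then this earlier state is specified by a position in the list, a step and a bit. Including the case in which no 1 was played, this leaves at most $4\ell L+1\le5\ell L$ possibilities for the current state.

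The next cell in the list is first marked at one of $L$ steps, so there are at most $M=5\ell L^2$ possibilities for it. Hence for $r\le2\ell$, there are at most $M^r$ possibilities for the first $r$ cells. We distinguish two kinds of policies.

- Policies which mark fewer than $2\ell$ cells reach at most $\sum_{r<2\ell}M^{r+1}\le2M^{2\ell}$ states at step $i$.
- Every other policy has its password in each of its first $2\ell$ cells. By (7), there are at most $5\ell M^{2\ell}$ such policies.

Accounting for entry states and the two actions,

$$
C\le2^b\cdot14\ell\,M^{2\ell}\le\ell^{\,c_0\ell}\tag{8}
$$

for an absolute constant $c_0$.

*Hard environments.* Draw a uniform password $\theta^\star$, and independent uniform bits $\xi(c,y,i)$ for all cells and lock steps. These define the following MDP.

An episode starts with a uniform context $c$ and an empty string. The first $b$ actions are appended to the string, forming a label $y$. The agent then stays in cell $(c,y)$. It is *alive* at the first lock step if $y=w(\theta^\star,c)$, and it remains alive as long as its lock actions match $\theta^\star$. At lock step $i$, the bit $x$ equals $\xi(c,y,i)$ if the agent is alive, and its complement otherwise. The state therefore determines whether the agent is alive, so the dynamics are Markov. The only reward is 1, paid at the last step if the agent is alive and plays $\theta^\star_L$. The policy $\pi_{\theta^\star}$ has value 1.

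Consider a learner which uses $n$ episodes, and run its output policy for one more episode. Compare this with an experiment in which contexts are uniform, each bit $x$ is a fresh fair coin, and all rewards are zero. In that experiment, the actions are independent of $\theta^\star$.

In the real experiment, a new context has unexamined bits $\xi$. Its bits $x$ are thus fair coins, whether or not the agent is alive. So the two experiments can be coupled to coincide until either a context repeats or the lock actions of some episode equal $\theta^\star$. If $n+1\le2^L/4$, the expected value of the output policy is at most

$$
\frac{(n+1)^2}{2J}+\frac{n+1}{2^L}\le\frac1{32}+\frac14<\frac38 .
$$

A successful learner has expected value at least $\frac34\cdot\frac12=\frac38$. It therefore needs

$$
n>2^L/4-1\ge\ell^{\,\ell^2}/4-1
$$

episodes.

*Choosing $\ell$.* Let $\ell$ be the largest integer with $\ell^{\,c_0\ell}\le\bar C$. Then $\ell=\Theta(\log\bar C/\log\log\bar C)$, and by (8) the capacity is at most $\bar C$. We also have $\log|\Pi|=L\le H=O(\log^2\bar C)$. Finally, $\ell^{\,\ell^2}=\bar C^{\,\Omega(\ell)}$, which proves the theorem. ∎
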